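# Overbooking with Substitutable Inventory Classes: An Elementary Proof of Submodularity and Componentwise Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the two-period overbooking model of Karaesmen and van Ryzin (2004), in which customers who show up are assigned to substitutable inventory classes by solving a transportation problem. Their main theorem says that expected net revenue is submodular and componentwise concave in the overbooking levels, provided the numbers of survivors are nonnegative, independent across classes, have finite means, and have the semigroup property. We give a short proof from first principles. Two feasible assignments are recombined by exchanging a fraction of each row of one for a fraction of each column of the other. The fractions are the limit of a bounded, increasing iteration. The resulting inequality gives both properties after a single expectation. No linear programming duality, lattice programming, or flow decomposition is used.

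*Subject classifications:* Transportation: overbooking, yield management. Networks: transportation problem. Probability: stochastic concavity.

## 1. Introduction

A firm that overbooks can often serve its excess customers from another class of inventory, such as a different cabin, a larger car, or a later flight. Its reservation classes then compete for common capacity, and an extra booking in one class should be worth less when more bookings are held in any class. Karaesmen and van Ryzin (2004, Theorem 2) made this precise. For independent survival counts with the semigroup property, they showed that expected net revenue is submodular and componentwise concave in the overbooking levels.

The difficulty in their theorem is deterministic: one must show that the value of a transportation problem is submodular in the demands. They take this from Topkis (1998, Theorem 3.4.1) and obtain concavity from linear programming theory. They then carry each property through the expectation by a separate coupling.

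The deterministic fact goes back to Shapley (1962) for the assignment problem, and we know of three routes to it. The first is through prices. One takes optimal dual solutions for two demand vectors and crosses them using componentwise minima and maxima. This route underlies the argument of Karaesmen and van Ryzin, and Csáji and Csercsik (2026) give a recent dual proof for a routing problem. It is the shortest earlier route we know, but it is short only after strong duality and the existence of optimal prices have been granted.

The second route is through flows. One decomposes the difference of two solutions into paths and cycles, and then sorts these to build two new solutions. See Gale and Politof (1981), Granot and Veinott (1985), and, for discrete convexity, Murota (2003). The third route is to verify a general criterion for parametric optimization, such as those of Chen et al. (2021) and Long et al. (2024). Zhou et al. (2026) recently treated network flows in this way.

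In this paper, we work with two feasible assignments, as the second route does, but we write the two new assignments down by a formula. Checking the formula amounts to adding up its rows and columns. The existence of its coefficients rests on the convergence of bounded monotone sequences, which takes the place of the duality or decomposition theorem in the earlier proofs. The same formula gives submodularity and componentwise concavity together, for integer or real demands and any number of classes. The theorem is that of Karaesmen and van Ryzin; our contribution is the proof.

Several ingredients have clear precedents. Recombining two matchings is the idea behind the theorems of Banach (1924) and Mendelsohn and Dulmage (1958). Our construction is a fractional counterpart of the proof of Banach's theorem by a monotone fixed point (see Tarski 1955), and it resembles the proportional sharing rule used to trace power flows (Bialek 1996). We have not seen it applied to the value of a transportation problem. Expressing both properties as one inequality is the notion of directional concavity (Shaked and Shanthikumar 1990). The coupling is that of Karaesmen and van Ryzin, applied to vector increments.

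We describe the model in §2. The recombination is given in §3.1 and the theorem in §3.2, and §4 concludes. The appendix records the routine passage from decreasing increments to the chord form of concavity.

## 2. Model and Formulation

There are $n$ reservation classes and $m$ inventory classes. In the *reservation period*, the firm holds $x_i$ reservations of class $i$ and chooses an overbooking level $u_i \geqslant x_i$. Each new reservation earns $r_i$, and each cancellation is refunded $q_i$. In the *service period*, $Z_i(u_i)$ customers of class $i$ show up, and assigning them to inventory yields a net benefit $V_0(Z(u))$, where $Z(u)=(Z_1(u_1),\ldots,Z_n(u_n))$. The expected net revenue is

$$
G(u)=\sum_{i=1}^n r_i(u_i-x_i)-E\left[\sum_{i=1}^n q_i\big(u_i-Z_i(u_i)\big)\right]+E\big[V_0(Z(u))\big]. \tag{1}
$$

We study $G$ on $U=U_1\times\cdots\times U_n$, where each $U_i$ is either the nonnegative integers or the nonnegative reals. This set contains all admissible levels $u\geqslant x$.

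### 2.1. Cancellation Models

We keep the assumptions of the original model.

**A1.** *For each $u\in U$, the variables $Z_1(u_1),\ldots,Z_n(u_n)$ are nonnegative and mutually independent, and have finite means.*

**A2** (semigroup property). *For each $i$ and all $u_i,v_i\in U_i$, the sum of independent copies of $Z_i(u_i)$ and $Z_i(v_i)$ is distributed as $Z_i(u_i+v_i)$.*

Finiteness of the means is implicit in the original formulation, through the refund term of (1). The binomial and Poisson models satisfy A1 and A2. Together, the two assumptions imply that the sum of independent copies of the *vectors* $Z(u)$ and $Z(v)$ is distributed as $Z(u+v)$.

### 2.2. The Service Period

Let $a_{ij}\in\mathbb R$ be the net benefit of assigning a class $i$ customer to inventory class $j$, and let $c_j\in[0,\infty]$ be the capacity of class $j$. An additional class $j=0$ represents denied service. Throughout, $i$ ranges over $1,\ldots,n$ and $j$ over $0,\ldots,m$.

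For $z\in\mathbb R^n_+$, let $P(z)$ be the set of nonnegative real matrices $y=(y_{ij})$ such that

$$
\sum_j y_{ij}=z_i\quad\text{for all } i,\qquad\qquad \sum_i y_{ij}\leqslant c_j\quad\text{for all } j.
$$

The service period value is that of the transportation problem

$$
V_0(z)=\max\Big\{\sum_{i,j}a_{ij}y_{ij}\;:\;y\in P(z)\Big\}.
$$

The set $P(z)$ is compact, so the maximum is attained whenever it is nonempty. In that case,

$$
|V_0(z)|\leqslant \max_{i,j}|a_{ij}|\,\sum_i z_i. \tag{2}
$$

Karaesmen and van Ryzin take $c_0$ so large that the problem is feasible. We do not need this assumption, and we set $V_0(z)=-\infty$ when $P(z)$ is empty. By A1 and (2), $G(u)$ is well defined in $[-\infty,\infty)$. It is finite exactly when $P(Z(u))$ is nonempty with probability one, which is always so if $c_0=\infty$.

## 3. Structural Properties

A function $f$ with values in $[-\infty,\infty)$, defined on $\mathbb R^n_+$ or on $U$, is *directionally concave* if

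$$
f(z+s+t)+f(z)\leqslant f(z+s)+f(z+t) \tag{3}
$$

for all $z,s,t$ in its domain. In words, the increment $s\geqslant0$ is worth no more after the increment $t\geqslant 0$ than before it. Sums of directionally concave functions are directionally concave, and affine functions satisfy (3) with equality. We prove (3) first for $V_0$ and then for $G$.

### 3.1. The Service Period Value Function

Suppose we have an assignment $y$ for the demand $z$ and an assignment $y'$ for the larger demand $z+s+t$. We let $y$ take over a fraction $\alpha_i$ of row $i$ of $y'$. In return, it gives up a fraction $\beta_j$ of its own column $j$. The fractions are chosen so that each class $i$ gains exactly $s_i$ customers, and so that in each column the fraction given up equals the fraction taken over.

**Lemma 1.** *Let $z,s,t\in\mathbb R^n_+$, $y\in P(z)$, and $y'\in P(z+s+t)$. Then there exist $w\in P(z+s)$ and $w'\in P(z+t)$ with $w+w'=y+y'$.*

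**Proof.** Let $L_j=\sum_i y_{ij}$ and $L'_j=\sum_i y'_{ij}$. We first find numbers $\alpha_i,\beta_j\in[0,1]$ such that

$$
\alpha_i\,(z_i+s_i+t_i)=s_i+\sum_j\beta_j\,y_{ij},\qquad\qquad \beta_j\,L'_j=\sum_i\alpha_i\,y'_{ij}. \tag{4}
$$

Start with all unknowns at zero, and iterate the map

$$
\alpha_i\leftarrow\frac{s_i+\sum_j\beta_j y_{ij}}{z_i+s_i+t_i},\qquad\qquad \beta_j\leftarrow\frac{\sum_i\alpha_i y'_{ij}}{L'_j},
$$

reading $0/0$ as $0$. When the unknowns lie in $[0,1]$, each numerator lies between zero and its denominator, so the iterates stay in $[0,1]$. The map is affine with nonnegative coefficients, so the iterates are nondecreasing. They therefore converge to a fixed point, which satisfies (4). (An equation with a zero denominator reads $0=0$.)

Now define

$$
w_{ij}=\alpha_i\,y'_{ij}+(1-\beta_j)\,y_{ij},\qquad\qquad w'_{ij}=(1-\alpha_i)\,y'_{ij}+\beta_j\,y_{ij}. \tag{5}
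$$

Both matrices are nonnegative, and $w+w'=y+y'$. By the first equation in (4),

$$
\sum_j w_{ij}=\alpha_i(z_i+s_i+t_i)+z_i-\sum_j\beta_jy_{ij}=z_i+s_i,
$$

which leaves $z_i+t_i$ for row $i$ of $w'$. By the second equation in (4),

$$
\sum_i w_{ij}=\beta_jL'_j+(1-\beta_j)L_j,\qquad\qquad \sum_i w'_{ij}=(1-\beta_j)L'_j+\beta_jL_j.
$$

Both sums are convex combinations of $L_j$ and $L'_j$, so neither exceeds $c_j$. $\square$

**Lemma 2.** *The function $V_0$ is directionally concave on $\mathbb R^n_+$.*

**Proof.** If $P(z)$ or $P(z+s+t)$ is empty, the left side of (3) is $-\infty$. Otherwise, apply Lemma 1 to optimal $y$ and $y'$. Then

$$
V_0(z+s+t)+V_0(z)=\sum_{i,j}a_{ij}(y'_{ij}+y_{ij})=\sum_{i,j}a_{ij}(w_{ij}+w'_{ij})\leqslant V_0(z+s)+V_0(z+t).\qquad\square
$$

As an illustration, take two reservation classes and one inventory class, with $c_0=\infty$ and $c_1=2$. Let $z=s=(1,0)$ and $t=(0,1)$, and list the denied-service column first. For the matrices $y$ and $y'$ below, (4) gives $\alpha=(2/3,0)$ and $\beta=(2/3,1/3)$, and (5) gives

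$$
\underbrace{\begin{pmatrix}0&1\\0&0\end{pmatrix}}_{y}+\underbrace{\begin{pmatrix}1&1\\0&1\end{pmatrix}}_{y'}=\underbrace{\begin{pmatrix}2/3&4/3\\0&0\end{pmatrix}}_{w}+\underbrace{\begin{pmatrix}1/3&2/3\\0&1\end{pmatrix}}_{w'}.
$$

The new assignments are fractional even though the old ones are integral. This does no harm, because $V_0$ is the value of a linear program. Allowing fractions is what lets us avoid following individual customers along chains of reassignments.

### 3.2. Properties of the Expected Value Function

We now obtain Theorem 2 of Karaesmen and van Ryzin (2004).

**Theorem 1.** *Under A1 and A2, the function $G$ in (1) satisfies*

$$
G(u+v+v')+G(u)\leqslant G(u+v)+G(u+v')\qquad\text{for all } u,v,v'\in U. \tag{6}
$$

*In particular, $G$ is submodular on $U$ and concave in each $u_i$.*

**Proof.** Let $W(z)=q\cdot z+V_0(z)$, so that

$$
G(u)=(r-q)\cdot u-r\cdot x+E\big[W(Z(u))\big].
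$$

Take independent random vectors $A$, $B$, and $C$ distributed as $Z(u)$, $Z(v)$, and $Z(v')$. By Lemma 2, on every sample path,

$$
W(A+B+C)+W(A)\leqslant W(A+B)+W(A+C).
$$

By A1 and A2, the four arguments are distributed as $Z(u+v+v')$, $Z(u)$, $Z(u+v)$, and $Z(u+v')$. Taking expectations and adding the affine part of $G$ gives (6).

Given $b,b'\in U$, let $b\wedge b'$ and $b\vee b'$ be their componentwise minimum and maximum. Choose $u=b\wedge b'$, $v=b-u$, and $v'=b'-u$. Then (6) reads

$$
G(b\vee b')+G(b\wedge b')\leqslant G(b)+G(b'),
$$

which is submodularity.

Finally, choose $v$ and $v'$ to be nonnegative multiples of the $i$th unit vector $e_i$. Then (6) says that the increments of $G$ in $u_i$ are nonincreasing. This is componentwise concavity in the form proved by Karaesmen and van Ryzin (2004, inequality (6)). For integer $u_i$ it is the usual definition, and for real $u_i$ the appendix deduces the chord inequality. $\square$

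Restricted substitution, such as a ban on downgrading, needs no further argument. By (5), the matrices $w$ and $w'$ vanish wherever both $y$ and $y'$ do. Hence Lemmas 1 and 2 and Theorem 1 hold, with the same proofs, when any fixed set of the variables $y_{ij}$ is required to be zero.

## 4. Conclusions

Under assumptions A1 and A2, the submodularity and componentwise concavity of expected net revenue follow from one property of feasible assignments. The sum of an assignment for $z$ and an assignment for $z+s+t$ is also the sum of an assignment for $z+s$ and an assignment for $z+t$. This property is verified by an explicit formula that does not involve the objective coefficients. The cancellation model enters only through one coupling, which passes the resulting inequality to expected values.

## Appendix

### A.1. The Chord Inequality for Real Overbooking Levels

We include the classical argument that a bounded midpoint concave function is concave (see Jensen 1906). Suppose $U_i=\mathbb R_+$. Fix $u\in U$ and $h>0$, and let $g(\theta)=G(u+\theta he_i)$ for $\theta\in[0,1]$. We show that

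$$
g(\theta)\geqslant(1-\theta)g(0)+\theta g(1)\qquad\text{for } 0<\theta<1.
$$

This is trivial if $g(1)=-\infty$, so assume $g(1)$ is finite.

First, $g$ is bounded. By A1 and A2, $Z(u+he_i)$ is distributed as $Z(u+\theta he_i)$ plus an independent nonnegative vector. Lowering demand preserves feasibility, since the rows of an assignment can be scaled down. Thus the problem at $u+\theta he_i$ is feasible with probability one, and its expected total demand is at most that at $u+he_i$. Boundedness follows from (1) and (2).

Next, let $f(\theta)=g(\theta)-(1-\theta)g(0)-\theta g(1)$, and let $M=\inf_{[0,1]} f$, which is finite. We have $f(0)=f(1)=0$, and $f$ is midpoint concave by (6) with $v=v'$. Every $\theta\in[0,1]$ is the midpoint of an endpoint of $[0,1]$ and some point of $[0,1]$, so $f(\theta)\geqslant M/2$. Hence $M\geqslant M/2$, and so $M\geqslant0$, as required. $\square$
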